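\documentclass{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}

\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\ZZ{\mathbb Z}
\def\FF{\mathbb F}
\def\Ex{\mathcal E}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\title{Optimal periodic structures for sub-wavelength focusing:
existence without absorption and two-material designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A slab of periodic dielectric can form an image of a point source, and one
may ask which slab does this best. Dobson and Simeonova posed the question
as a minimization over bounded dielectric coefficients. They gave an
existence theorem for uniformly absorbing media, and left open whether an
optimal coefficient must lie on the boundary of its admissible range.

Here the absorption hypothesis is removed and the question is answered.
Once a divergence of the cost at grazing incidence is corrected, a minimizer
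exists at every frequency and for every compact convex set of passive
materials. Every local minimizer of finite cost takes its values in the
boundary of that set. For lossless media, only the two extreme values of the
dielectric coefficient occur. The two-material design problem is therefore
solvable without relaxation or perimeter penalty. Guided modes and Wood
anomalies of any degeneracy are allowed.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{TWO-MATERIAL DESIGNS FOR SUB-WAVELENGTH FOCUSING}
{TWO-MATERIAL DESIGNS FOR SUB-WAVELENGTH FOCUSING}

\section{Introduction}

Interest in flat lenses goes back to Veselago's study of media with negative
refractive index \cite{Veselago}, and to Pendry's observation that such a
medium also restores the evanescent part of a field \cite{Pendry}. Luo
\textit{et al.} showed that photonic crystals made of ordinary dielectrics
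can give sub-wavelength images as well \cite{Luo}.

Dobson and Simeonova \cite{DS} proposed to find the best periodic slab by
optimization. Their design variable is a dielectric coefficient $\rho$ with
values in a rectangle of the complex plane. Their cost is the squared
distance from the transmitted field to a converging cylindrical wave,
integrated over the quasi-momentum. Their main theorem
\cite[Theorem 3.1]{DS} states that a minimizer exists when $\im\rho$ has a
positive lower bound. This hypothesis rules out guided modes, but it also
rules out the lossless media used in most of their computations. The
minimizer is obtained as a weak limit, so it might be a graded mixture. In
\cite[\S3.2]{DS} they recall Dobson's result that, in a waveguide problem,
some material bound is active at almost every point. They explain that the
argument does not readily carry over to focusing, where the gradient involves
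a continuum of states and adjoint states.

Optimal coefficients are known to take extreme values in several other
problems. Osting and Weinstein proved this for structures that maximize the
lifetime of a nondegenerate scattering resonance \cite{OW}; there the
gradient is built from a single mode. Mazari, Nadin and Privat used rapidly
oscillating perturbations in the second variation to treat a logistic
equation \cite{MNP}. More recently, Ferreri, Mazari-Fouquer and Prunier
obtained the same property, together with regularity of the interface, for a
large class of bilinear control problems \cite{FMP}. These last results rely
on a positive state and a cost that is monotone in the coefficient. The
focusing problem has neither feature.

We prove that a minimizer exists without absorption, that local minimizers
take values in the boundary of the set of admissible materials, and that
lossless local minimizers consist of the two extreme materials only
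(Theorem~\ref{main}). The cost of \cite{DS} needs a correction first. Its
target is not square integrable, and as a result the cost is infinite for
every absorbing design. For uniformly absorbing media we simply subtract the
infinite constant. For general media we insert a weight, which need differ
from one only in an arbitrarily small neighborhood of the Wood anomalies.

Existence follows from Fatou's lemma and the complex quasi-momentum method of
Thomas \cite{Thomas}, which Filonov and Klopp adapted to partially periodic
operators \cite{FK}; see also Kirsch and Lechleiter \cite{KL} for periodic
layers. The main contribution is the description of the minimizers. From
\cite{MNP} we take the idea of testing the second variation with oscillating
functions. In place of positivity we use the following observation. On a set
where no bound is active, the leading symbol of the second variation is,
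after a blow-up, a harmonic polynomial of positive degree divided by a power
of the frequency. It therefore changes sign. A lossless design may have
resonances that make the cost of nearby designs infinite. We preserve these
resonances by finitely many constraints, and apply a second-order multiplier
rule of the kind developed by Agrachev and by Arutyunov \cite{AS,Arutyunov}.

As in \cite{DS}, we treat two-dimensional structures in $E$-parallel
polarization. Section~2 sets up the scattering problem and solves it without
absorption. Section~3 contains the design problem, the main theorem and its
proof. Section~4 lists what remains open.

\section{Model problem}

The electric field of a nonmagnetic medium at frequency $\omega>0$ satisfies
\begin{equation}\label{helm}
\Delta u+\omega^2\rho u=0 .
\end{equation}
Throughout, $\rho$ is bounded and measurable with $\im\rho\ge0$.

\subsection{Periodic structure}

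We use the model of \cite{DS}. The coefficient is $2\pi$-periodic in $x$ and
equals one outside the slab $\Sigma=\RR\times(-b,0)$. Let
$\Omega=(-\pi,\pi)\times(-b,0)$, with top $\Gamma_0$ and bottom $\Gamma_b$.
Put $\beta(\xi)=\sqrt{\omega^2-\xi^2}\in[0,\infty)\cup i[0,\infty)$. A source
at $(0,h)$, $h>0$, produces the incident field
\[
H_0^{(1)}\bigl(\omega\sqrt{x^2+(y-h)^2}\bigr)
=\int_\RR\frac{e^{i\beta(\xi)(h-y)}}{\pi\beta(\xi)}\,e^{i\xi x}\,d\xi,
\qquad y<h .
\]

Let $H^1_\alpha$ be the space of functions $e^{i\alpha x}u$ on $\Sigma$,
where $u$ belongs to the periodic space $H^1_{\rm per}$. Norms are taken over
one period. For $U\in H^1_\alpha$ and $j\in\{0,b\}$, write
$U|_{\Gamma_j}=\sum_{\xi\in\alpha+\ZZ}U^j(\xi)e^{i\xi x}$. If $U$ solves
(\ref{helm}), set
\[
\mathcal B^j_\xi U=(\partial_{\bf n}U)^j(\xi)-i\beta(\xi)U^j(\xi),
\]
where $\bf n$ is the outward normal. The Floquet component
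$U_\alpha\in H^1_\alpha$ of the total field solves (\ref{helm}) in $\Sigma$
with
\begin{equation}\label{bc}
\mathcal B^0_\xi U_\alpha=g(\xi):=-\frac{2i}{\pi}e^{i\beta(\xi)h},
\qquad \mathcal B^b_\xi U_\alpha=0,\qquad \xi\in\alpha+\ZZ .
\end{equation}
The weak form is $a_\alpha(U_\alpha,V)=\ell_\alpha(V)$ for all
$V\in H^1_{-\alpha}$, where
\begin{align*}
a_\alpha(U,V)&=\int_\Omega(\nabla U\cdot\nabla V-\omega^2\rho UV)
-2\pi i\sum_{j\in\{0,b\}}\sum_{\xi\in\alpha+\ZZ}
\beta(\xi)U^j(\xi)V^j(-\xi),\\
\ell_\alpha(V)&=2\pi\sum_{\xi\in\alpha+\ZZ}g(\xi)V^0(-\xi).
\end{align*}
The form $a_\alpha$ is bilinear, depends only on $\alpha$ modulo one, and
satisfies $a_\alpha(U,V)=a_{-\alpha}(V,U)$. Let $A_\alpha$ be the associated
operator. Since
\begin{equation}\label{garding}
\re a_\alpha(U,\overline U)\ge\|U\|_{H^1}^2-C\|U\|_{L^2}^2,\qquad
-\im a_\alpha(U,\overline U)\ge\omega^2\int_\Omega\im\rho\,|U|^2,
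\end{equation}
it is Fredholm of index zero. Continuity and analyticity in $\alpha$ refer to
the identification of $H^1_{\pm\alpha}$ with $H^1_{\rm per}$. In this sense
$A_\alpha$ is norm continuous on $\RR$.

The desired trace on the bottom of the slab, for a focus at distance $h_1>0$,
is
\[
q(x)=H_0^{(2)}\bigl(\omega\sqrt{x^2+h_1^2}\bigr)
=\int_\RR\hat q(\xi)e^{i\xi x}d\xi,\qquad
\hat q(\xi)=\overline{\left(\frac{e^{i\beta(\xi)h_1}}{\pi\beta(\xi)}\right)} .
\]
Put $q_\alpha=\sum_n\hat q(n+\alpha)e^{inx}$ and
$F(\rho,\alpha)=e^{-i\alpha x}U_\alpha|_{\Gamma_b}$. Both are measured in
$L^2(-\pi,\pi)$. The points of $\pm\omega+\ZZ$ are the \emph{Wood anomalies},
and the formula for $\hat q$ gives
\begin{equation}\label{qsize}
\|q_\alpha\|^2\asymp\operatorname{dist}(\alpha,\pm\omega+\ZZ)^{-1}.
\end{equation}

\subsection{Existence and uniqueness of solutions}

We need unique continuation in the following form.

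\smallskip\noindent
(UC) \emph{Let $u\not\equiv0$ be a continuous complex solution of
$\Delta u+cu=0$, $c\in L^\infty$, in a connected open subset of $\RR^d$. At
each point $p_0$ there is a nonzero homogeneous harmonic polynomial $\Pi$, of
some degree $k\ge0$, such that $u(p_0+p)=\Pi(p)+O(|p|^{k+1/2})$.}
\smallskip

\noindent
This combines strong unique continuation \cite[\S17.2]{Hormander} with the
local expansion of Bers and of Caffarelli and Friedman \cite{Bers,CF}. In
particular the zero set of $u$ has no density point, so it has measure zero.

Let $\Ex=\Ex(\rho)\subset\RR$ consist of the Wood anomalies and of all
$\alpha$ for which $A_\alpha$ is not invertible. Then $\Ex=-\Ex=\Ex+1$. Put
$d(\alpha)=\operatorname{dist}(\alpha,\Ex)$.

\begin{lemma}\label{state}
For each $\rho$ the following hold, with constants that may depend on $\rho$.

{\rm(a)} $\Ex$ is finite modulo one. On each side of a point
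$\alpha_0\in\Ex$, both $A_\alpha^{-1}$ and $U_\alpha$ extend meromorphically
in $z=|\alpha-\alpha_0|^{1/2}$ to a disc about $z=0$. In particular
$\|A_\alpha^{-1}\|\le Cd(\alpha)^{-N}$ for some integer $N\ge1$.

{\rm(b)} For almost every $\xi\in\RR$,
\[
U_\xi^b(\xi)\ne\hat q(\xi)\quad\mbox{and}\quad
\pi\beta(\xi)U^0_\xi(\xi)\ne e^{i\beta(\xi)h}-e^{-i\beta(\xi)h}.
\]

{\rm(c)} $\|U_\alpha\|_{H^1}\le C(1+\|F(\rho,\alpha)\|)$ for
$\alpha\notin\Ex$.

{\rm(d)} If $\rho$ is not real, then $A_\alpha^{-1}$ exists and is bounded
uniformly in $\alpha\in\RR$. If $\im\rho\ge c>0$, then $\|U_\alpha\|_{H^1}$
has a bound that depends on $\rho$ only through $c$ and $\|\rho\|_\infty$.
\end{lemma}

\begin{proof}
(a) Let $I$ be an open interval between consecutive Wood anomalies, and let
$\alpha=s+it$ with $s\in I$, $t\in\RR$. With $\sigma=n+s$, the function
\[
\beta_n^2=(\omega-\sigma-it)(\omega+\sigma+it)
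=\omega^2-\sigma^2+t^2-2it\sigma
\]
has no zero in this strip. Hence $\beta_n=\beta(n+\alpha)$ continues
holomorphically from $I$, and
\begin{equation}\label{betabounds}
|\beta_n|\ge\max(|t|,|\beta(\sigma)|),\qquad \im\beta_n\ge-\omega .
\end{equation}
The first bound follows from the factorization. For the second, if
$|\sigma|>\omega$ then $\beta_n^2$ avoids $[0,\infty)$, so $\im\beta_n>0$. If
$|\sigma|<\omega$, then $|\re\beta_n|>|t|$ while
$|\re\beta_n\,\im\beta_n|=|t\sigma|$. Moreover $\beta_n=i|n|+O(1)$ locally
uniformly in $\alpha$. Thus $A_\alpha$ is a holomorphic family of Fredholm
operators of index zero, and $\ell_\alpha$ is holomorphic.

The Fourier coefficients $u_n(y)$ of a solution $u=e^{-i\alpha x}U_\alpha$
satisfy
\begin{equation}\label{LS}
u_n(y)=\frac{e^{i\beta_n(h-y)}}{\pi\beta_n}
+\frac{i\omega^2}{2\beta_n}\int_{-b}^0e^{i\beta_n|y-y'|}
\bigl((\rho-1)u\bigr)_n(y')\,dy' .
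\end{equation}
Elements of the kernel of $A_\alpha$ satisfy the same equation without the
first term. By (\ref{betabounds}), the integral operator has norm $O(1/t)$ on
$L^2(\Omega)$ as $t\to+\infty$. So $A_\alpha$ is invertible for large $t$,
and by the analytic Fredholm theorem its inverse is meromorphic in the strip.

At an endpoint $\alpha_0$ of $I$, write $\alpha=\alpha_0\pm z^2$. All the
$\beta_n$ continue holomorphically from small $z>0$ to a common disc about
$z=0$. The analytic Fredholm theorem applies in this disc too, so the poles do
not accumulate at $\alpha_0$. This proves (a).

(b) Fix $s$ and let $t\to+\infty$. By (\ref{betabounds}) and dominated
convergence, $\sum_n|\beta_n|^{-2}\to0$. Then (\ref{LS}) gives
$\|u\|_{L^2}\to0$ and, for fixed $n$,
\[
\pi\beta_nu_n(y)=e^{i\beta_n(h-y)}+o(1),\qquad
\beta_n=\pm(t-i\sigma)+o(1).
\]
If equality held in either relation of (b) on a subset of $n+I$ of positive
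measure, it would continue to the whole strip. The continuation of
$\pi\beta_n\hat q(n+\alpha)$ is $e^{-i\beta_nh_1}$ if $|\sigma|<\omega$, and
$-e^{i\beta_nh_1}$ if $|\sigma|>\omega$. Equality in the first relation would
thus give $e^{i\beta_n(h+b+h_1)}\to1$ or $e^{i\beta_n(h+b-h_1)}\to-1$.
Equality in the second would give $e^{-i\beta_nh}\to0$. The asymptotics of
$\beta_n$ exclude all three.

(c) If the bound failed, normalization would give $\alpha_k\to\alpha$ and
unit vectors $u_k\in H^1_{\rm per}$ with $A_\alpha u_k\to0$ and
$u_k|_{\Gamma_b}\to0$. Since $A_\alpha$ is Fredholm, a subsequence converges
to a nonzero element of its kernel with zero trace on $\Gamma_b$. Its
extension by zero solves (\ref{helm}) across $\Gamma_b$, contrary to (UC).

(d) By (\ref{garding}), an element of the kernel vanishes where $\im\rho>0$,
and hence everywhere. Continuity and periodicity in $\alpha$ give the uniform
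bound. If $\im\rho\ge c$, the second inequality in (\ref{garding}) gives
$c\|U_\alpha\|_{L^2}^2\le C\|U_\alpha\|_{H^1}$, and the first then bounds
$\|U_\alpha\|_{H^1}$.
\end{proof}

\section{Optimal design}

Let $K$ be a nonempty compact convex subset of the closed upper half-plane,
and let
\[
\mathcal A=\{\rho\in L^\infty(\Omega):\rho\in K\mbox{ a.e.}\}.
\]
In \cite{DS}, $K$ is a rectangle in the open upper half-plane. A lossless
problem corresponds to a real interval $K=[\rho_0,\rho_1]$.

\subsection{Problem formulation}

The cost proposed in \cite{DS} is
$\frac12\int_{-1/2}^{1/2}\|F(\rho,\alpha)-q_\alpha\|^2d\alpha$. By
(\ref{qsize}) and Lemma~\ref{state}(d), it equals $+\infty$ for every
absorbing design. The divergent term does not involve $\rho$. When
$K\cap\RR=\emptyset$ we may drop it and use
\begin{equation}\label{Jstar}
J_*(\rho)=\frac12\int_{-1/2}^{1/2}
\bigl(\|F(\rho,\alpha)-q_\alpha\|^2-\|q_\alpha\|^2\bigr)\,d\alpha ,
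\end{equation}
which is finite because $\|q_\alpha\|$ is integrable. For general $K$ we use
\begin{equation}\label{J}
J(\rho)=\frac12\int_{-1/2}^{1/2}m(\alpha)\,
\varphi\bigl(\|F(\rho,\alpha)-q_\alpha\|^2\bigr)\,d\alpha\in[0,\infty].
\end{equation}
Here $m\ge0$ is bounded, measurable and not almost everywhere zero,
$\varphi\in C^2[0,\infty)$, and
\begin{equation}\label{hyp}
\int_{-1/2}^{1/2} m\|q_\alpha\|^2d\alpha<\infty,\quad \varphi(0)=0,\quad
\varphi'>0,\quad -C\varphi'(t)\le t\varphi''(t)\le0 .
\end{equation}
For example, $m$ may be zero in an arbitrarily small neighborhood of the Wood
anomalies and one elsewhere.

The least-squares cost is $\varphi(t)=t$. A lossless design in which the
source excites a guided mode may then have infinite cost. For
$\varphi(t)=\log(1+t)$, every design has finite cost, by
Lemma~\ref{state}(a). For any $\varphi$, the cost is finite at nonreal
designs, and also at $\rho\equiv1$, where $\|F\|\le C\|q_\alpha\|$. So the
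infimum is finite whenever $1\in K$ or $K\not\subset\RR$.

Local minimizers are understood with respect to the $L^\infty$ norm.

\begin{theorem}\label{main}
Let $\omega,b,h,h_1>0$. Take as cost either $J$, or $J_*$ if
$K\cap\RR=\emptyset$.

{\rm(i)} The cost attains its infimum over $\mathcal A$.

{\rm(ii)} Every local minimizer of finite cost satisfies $\rho\in\partial K$
almost everywhere, the boundary being taken in $\CC$.

{\rm(iii)} If $K=[\rho_0,\rho_1]\subset\RR$, every local minimizer of finite
cost satisfies $\rho\in\{\rho_0,\rho_1\}$ almost everywhere.
\end{theorem}

For a rectangle, (ii) says that one of the four material bounds is active at
almost every point. This is the property left open in \cite{DS}.

\medskip
{\em Proof of {\rm(i)}.}
Since $K$ is compact and convex, a minimizing sequence has a subsequence
$\rho^{(k)}$ converging weak-$*$ to some $\rho\in\mathcal A$. The products
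$UV$ of unit vectors of $H^1_\alpha$ and $H^1_{-\alpha}$ form a precompact
subset of $L^1(\Omega)$. Hence $A_\alpha(\rho^{(k)})\to A_\alpha(\rho)$ in
norm, and $F(\rho^{(k)},\alpha)\to F(\rho,\alpha)$ for
$\alpha\notin\Ex(\rho)$. By Lemma~\ref{state}(a) this covers almost every
$\alpha$. Fatou's lemma gives $J(\rho)\le\liminf J(\rho^{(k)})$. For $J_*$,
use Lemma~\ref{state}(d) and dominated convergence.
\hfill$\Box$
\medskip

\begin{corollary}\label{cor}
Let $K=[\rho_0,\rho_1]\subset\RR$ and $\inf J<\infty$. Then $J$ is minimized
over all of $\mathcal A$ by a design $\rho_0+(\rho_1-\rho_0)1_O$ with
$O\subset\Omega$ measurable. Every minimizing sequence has a subsequence that
converges to such a minimizer in $L^s(\Omega)$ for all $1\le s<\infty$.
\end{corollary}

\begin{proof}
By (iii), the weak-$*$ limit above has this form. Therefore
\[
\int_\Omega|\rho^{(k)}-\rho|
=\int_O(\rho_1-\rho^{(k)})+\int_{\Omega\setminus O}(\rho^{(k)}-\rho_0)\to0 ,
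\]
and the sequence is bounded in $L^\infty$.
\end{proof}

Parts (ii) and (iii) occupy the rest of this section. We fix $\rho$ and treat
them together, writing $\FF=\RR$ if $\rho$ is real and $\FF=\CC$ otherwise.

\subsection{Local perturbations}

Let $B$ be an open disc with $\overline B\subset\Omega$, so small that its
first Dirichlet eigenvalue exceeds $2\omega^2\|\rho\|_\infty$. Let
$E\subset B$ be compact with positive measure. We consider the designs
$\rho+\omega^{-2}v$ with $v\in Z:=L^\infty(E;\FF)$ small.

The Dirichlet problem for $-\Delta-\omega^2\rho$ in $B$ is uniquely solvable.
Its Green function is symmetric, and
\begin{equation}\label{green}
G(p,p')=-\frac1{2\pi}\log|p-p'|+H(p,p'),\qquad H\in C(B\times B).
\end{equation}
Indeed, if $G_0$ is the Green operator of $-\Delta$, then
$G=G_0+G_0(\omega^2\rho+\omega^4\rho G\rho)G_0$, and
$p\mapsto G_0(p,\cdot)$ is continuous into $L^2(B)$.

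Let $Y=H^{1/2}(\partial B)$, and let $Pf$ be the solution of (\ref{helm}) in
$B$ with trace $f\in Y$. By interior regularity, the functionals
$e_p(f)=Pf(p)$ depend continuously on $p\in B$ in $Y^*$. They separate points
of $Y$, so their span is dense in $Y^*$. Write
$e\odot e'=\frac12(e\otimes e'+e'\otimes e)$. Let $X_\CC$ be the norm closure
of the symmetric bilinear forms of finite rank on $Y$, and let $X_\RR$ consist
of those elements of $X_\CC$ that are real on real functions. The $\FF$-span
of the forms $e_p\odot e_{p'}$ is dense in $X_\FF$.

The perturbed solution in $B$ with trace $f$ is $(1-Gv)^{-1}Pf$. Define
\[
\tau(v)(f,f')=\int_Ev\,\bigl((1-Gv)^{-1}Pf\bigr)\,Pf' .
\]
The Neumann series shows that $v\mapsto\tau(v)\in X_\FF$ is analytic near
zero, and that $\tau(v)=\tau_1(v)+\tau_2(v)+O(\|v\|_\infty^3)$ with
\[
\tau_1(v)=\int_Ev(p)\,e_p\odot e_p\,dp,\qquad
\tau_2(v)=\iint_{E\times E}v(p)G(p,p')v(p')\,e_p\odot e_{p'}\,dp\,dp' .
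\]

By Green's identity, $-\tau(v)$ is the change in the Dirichlet-to-Neumann
form of $B$. Take the field of the perturbed design, and replace it inside $B$
by the solution of (\ref{helm}) with the same trace. The result solves
\begin{equation}\label{tauprob}
a_\alpha(U,V)-\tau(U,V)=\ell_\alpha(V)\quad\mbox{for all }V\in H^1_{-\alpha},
\end{equation}
where $\tau=\tau(v)$ acts on the traces on $\partial B$. Thus the cost
depends on $v$ only through $\tau(v)$.

The next lemma is the central step. It says that any direction in $X_\FF$
missed by the first variation is detected by the second.

\begin{lemma}\label{index}
Let $\lambda:X_\FF\to\FF$ be a nonzero continuous $\FF$-linear functional
with $\lambda(\tau_1(v))=0$ for all $v\in Z$. For every $C_0>0$, there are
real subspaces of $Z$ of arbitrarily large finite dimension on which
\[
\re\lambda(\tau_2(v))+C_0\|\tau_1(v)\|^2<0\qquad(v\ne0).
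\]
\end{lemma}

\begin{proof}
\emph{Step 1: blow-up.}
The function $S(p,p')=\lambda(e_p\odot e_{p'})$ is continuous, symmetric and
not identically zero. It solves (\ref{helm}) in each variable, and by
hypothesis $S(p,p)=0$ for almost every $p\in E$. Place the origin at a
density point of $E$. In $B\times B\subset\RR^4$ we have
$\Delta S+\omega^2(\rho(p)+\rho(p'))S=0$. By (UC), there is a nonzero
homogeneous polynomial $\Pi$ of degree $k$ such that
\begin{equation}\label{blowup}
r^{-k}S(rp,rp')=\Pi(p,p')+O(r^{1/2}),\qquad r\to0,
\end{equation}
locally uniformly. Passing to the limit shows that $\Pi$ is symmetric and
harmonic in each variable separately. Since the origin is a density point,
$\Pi(p,p)\equiv0$. Choose $\theta\in\FF$ with $|\theta|=1$ and
$\widetilde\Pi=\re(\theta^2\Pi)\not\equiv0$. If $\FF=\RR$, then $\Pi$ is real
and we take $\theta=1$.

\emph{Step 2: the limiting form.}
Let $B_1$ be the unit disc. For real $\eta\in C_c^\infty(B_1)$ set
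\[
Q(\eta)=-\frac1{2\pi}\iint\log|p-p'|\,\widetilde\Pi(p,p')\,
\eta(p)\eta(p')\,dp\,dp' .
\]
We claim that $Q$ is negative definite on subspaces of arbitrarily large
dimension. Expand $\widetilde\Pi(p'+z,p')=\sum_{j\ge l}\Pi_j(p',z)$, where
$\Pi_j$ is homogeneous of degree $j$ in $z$ and $\Pi_l\not\equiv0$. Each
$\Pi_j$ is harmonic in $z$. Vanishing on the diagonal gives $l\ge1$. Symmetry
gives $\Pi_l(p',-z)=\Pi_l(p',z)$, so $l$ is even.

For $\zeta\ne0$, the Fourier transform in $z$ of
$-\frac1{2\pi}\log|z|\,\Pi_j(p',z)$ is
\[
\Pi_j(p',i\partial_\zeta)|\zeta|^{-2}
=(-2i)^j\,j!\,\Pi_j(p',\zeta)\,|\zeta|^{-2j-2}.
\]
(It suffices to check this identity on the harmonic polynomials
$(z_1\pm iz_2)^j$.) Hence $Q$ is the form of a classical pseudodifferential
operator of order $-l-2$, with principal symbol
\[
\sigma(p,\zeta)=(-2i)^l\,l!\,\Pi_l(p,\zeta)\,|\zeta|^{-2l-2}.
\]
This symbol is real, even in $\zeta$ and not identically zero. Its mean over
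$|\zeta|=1$ vanishes, because $\Pi_l$ is harmonic and $l\ge1$. So there are a
unit vector $\zeta_*$ and a disc $B'\subset B_1$ on which
$\sigma(\cdot,\zeta_*)<0$. For real $\chi\in C_c^\infty(B')$,
\[
t^{l+2}\,Q\bigl(\chi\cos(t\zeta_*\cdot p)\bigr)\longrightarrow
\frac12\int\sigma(p,\zeta_*)\chi(p)^2dp\qquad(t\to\infty).
\]
The claim follows by letting $\chi$ range over a finite-dimensional space and
fixing $t$ large.

\emph{Step 3: solutions vanishing to high order.}
Let $Y_j=\{f\in Y:Pf(p)=O(|p|^j)\}$, so that $Y_0=Y$. Suppose $Y_j$ is
closed. Uniform boundedness gives $|Pf(p)|\le C\|f\|\,|p|^j$ for $f\in Y_j$
and $p$ near zero. By (UC), $f\mapsto\lim_{r\to0}r^{-j}Pf(r\,\cdot)$ is then
a continuous linear map from $Y_j$ to a finite-dimensional space of
polynomials, and its kernel is $Y_{j+1}$. By induction each $Y_j$ is closed
and of finite codimension, and the bound holds on it. Write
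$Y=Y_{k+1}\oplus Y'$ with $\dim Y'<\infty$.

\emph{Step 4: transfer to $E$.}
Let $\mathcal N$ be a finite-dimensional space on which $Q$ is negative
definite. For $\eta\in\mathcal N$ and small $r$, put
\[
\eta_r(p)=\eta(p)1_E(rp),\qquad v(p)=\theta\,\eta_r(p/r).
\]
Then $v\in Z$, and $\eta_r\to\eta$ in $L^2$, uniformly on the unit sphere of
$\mathcal N$. Let $\mathcal N_r$ be the subspace of those $\eta$ for which
$\eta_r$ is orthogonal to all polynomials of degree at most $k$ and
$\tau_1(v)$ vanishes on $Y'\times Y'$. Its codimension in $\mathcal N$ has a
bound independent of $r$ and $\mathcal N$.

For $\eta\in\mathcal N_r$, Step~3 gives
\[
\|\tau_1(v)\|\le Cr^{k+1}\|v\|_{L^1}\le Cr^{k+3}\|\eta\| .
\]
Now insert (\ref{green}) and (\ref{blowup}) into
$\lambda(\tau_2(v))=\iint v(p)G(p,p')S(p,p')v(p')$. The product of $\Pi$ with
the constant $H(0,0)-\frac1{2\pi}\log r$ contributes nothing, by the moment
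conditions. Since $r^{1/2}\log r\to0$, we obtain
\[
\re\lambda(\tau_2(v))+C_0\|\tau_1(v)\|^2
=r^{k+4}\bigl(Q(\eta)+o(1)\|\eta\|^2\bigr),
\]
uniformly on $\mathcal N_r$. For small $r$ this is negative whenever
$\eta\ne0$. In particular $\eta\mapsto v$ is injective on $\mathcal N_r$. As
$\dim\mathcal N$ is arbitrary, the lemma follows.
\end{proof}

\begin{proposition}\label{descent}
Let $\Psi_0,\dots,\Psi_n$ be real $C^2$ functions near $0\in X_\FF$ that
vanish at $0$ and have linearly independent differentials there. Then there
are arbitrarily small $v\in Z$ with
\[
\Psi_0(\tau(v))<0,\qquad\Psi_1(\tau(v))=\dots=\Psi_n(\tau(v))=0 .
\]
\end{proposition}

\begin{proof}
Put $\Phi_i=\Psi_i\circ\tau$ and $\Phi=(\Phi_0,\dots,\Phi_n)$. If the claim
is false, then $0$ is a local minimizer of $\Phi_0$ subject to
$\Phi_1=\dots=\Phi_n=0$. We first derive a known multiplier rule
\cite[Chapter 20]{AS}, \cite{Arutyunov} by the usual penalty argument.

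For a finite-dimensional real subspace $Z'\subset Z$, let $\mathcal C(Z')$ be
the set of unit vectors $c\in\RR^{n+1}$ such that $c\cdot\Phi|_{Z'}$ has a
critical point at $0$ whose Hessian has at most $n$ negative eigenvalues.
This set is compact, and it shrinks as $Z'$ grows.

To see that it is nonempty, give $Z'$ a Euclidean norm, and let $v_k$ minimize
\[
\Phi_0(v)+k\sum_{i=1}^n\Phi_i(v)^2+|v|^4
\]
over a small closed ball. The minimum is at most zero. So a limit point $v$
of $(v_k)$ satisfies the constraints and $\Phi_0(v)+|v|^4\le0$, whence
$v_k\to0$. Put $c_k=(1,2k\Phi_1(v_k),\dots,2k\Phi_n(v_k))$. Minimality gives
$c_k\cdot D\Phi(v_k)=o(1)$. It also gives $c_k\cdot D^2\Phi(v_k)\ge-o(1)$ on
$\bigcap_{i\ge1}\ker D\Phi_i(v_k)$, a subspace of codimension at most $n$. Any
limit point of $c_k/|c_k|$ therefore lies in $\mathcal C(Z')$.

By the finite intersection property, some $c$ belongs to every
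$\mathcal C(Z')$. Let $\Psi=\sum c_i\Psi_i$, and write $D\Psi(0)=\re\lambda$
with $\lambda$ linear over $\FF$. Independence gives $\lambda\ne0$, and
criticality gives $\lambda\circ\tau_1=0$. The Hessian of $\Psi\circ\tau$ at
$0$ is
\[
2\re\lambda(\tau_2(v))+D^2\Psi(0)\bigl(\tau_1(v),\tau_1(v)\bigr).
\]
By Lemma~\ref{index} it is negative definite on a subspace of dimension
$n+1$. This contradicts the choice of $c$.
\end{proof}

\subsection{Preserving the resonances}

When $\rho$ is real, the cost need not be finite, let alone smooth, near
$\rho$. We now find finitely many constraints on $\tau$ under which it is
smooth. By a \emph{Floquet solution} we mean a solution of (\ref{helm}) in
$\Sigma$ that is a finite sum of terms $x^kV$, with $V\in H^1_{\alpha_0}$ and
$\alpha_0\in\Ex$.

\begin{lemma}\label{freeze}
There are $\delta>0$, smooth real functions $\Psi_1,\dots,\Psi_n$ on the
$\delta$-ball of $X_\FF$, and functions $\check U^\tau_\alpha\in H^1_\alpha$,
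$\alpha\notin\Ex$, with the following properties.

{\rm(a)} The $\Psi_i$ vanish at $0$ and have independent differentials there.
There is a finite-dimensional space $\mathcal V$ of Floquet solutions such
that $\mathcal T:=\bigcap_i\ker D\Psi_i(0)$ contains every $\tau\in X_\FF$
that vanishes on $\mathcal V\times\mathcal V$.

{\rm(b)} $\check U^\tau_\alpha$ is measurable in $\alpha$ and holomorphic in
$\tau$ on the $\delta$-ball of $X_\CC$, and
$\|\check U^\tau_\alpha\|_{H^1}\le C(1+\|F(\rho,\alpha)\|)$ there.

{\rm(c)} If $\tau\in X_\FF$ and all $\Psi_i(\tau)=0$, then
$\check U^\tau_\alpha$ is the unique solution of {\rm(\ref{tauprob})}.

{\rm(d)} The derivative $\dot U_\alpha$ of $\check U_\alpha^\tau$ at $0$ in a
direction $\tau\in\mathcal T$ satisfies
$a_\alpha(\dot U_\alpha,V)=\tau(U_\alpha,V)$ for all $V\in H^1_{-\alpha}$.
\end{lemma}

\begin{proof}
On any set of $\alpha$ where $A_\alpha^{-1}$ is bounded, we may take for
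$\check U^\tau_\alpha$ the solution of (\ref{tauprob}), given by a Neumann
series. If $\rho$ is not real, this proves the lemma with $n=0$ and
$\mathcal V=\{0\}$. Let $\rho$ be real. It remains to treat
$\alpha=\alpha_0+t$, where $t$ is small and $\alpha_0$ runs through the finite
set $\Ex/\ZZ$.

\emph{Step 1: a reference problem.}
Given $\Xi>\omega$, call $\xi_0\in\alpha_0+\ZZ$ \emph{low} if $|\xi_0|<\Xi$.
Define $\tilde a_\alpha$ by replacing in $a_\alpha$, for each low $\xi_0$, the
factor $-i\beta(\xi_0+t)$ with the constant $\im\beta(\xi_0)+\varepsilon$.
This form is holomorphic in $t$ near zero, even at a Wood anomaly.

We choose $\Xi$ and a real $\varepsilon$ so that every $\tilde a_{\alpha_0}$
is invertible. For $\varepsilon=0$, the form $\tilde a_{\alpha_0}$ does not
depend on $\Xi$ and has a finite-dimensional kernel. A nonzero element of this
kernel has nonzero trace on $\Gamma_b$, as in Lemma~\ref{state}(c). Take
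$\Xi$ so large that each such element has a nonzero low coefficient. For
$\varepsilon=i$, the imaginary part of $\tilde a_{\alpha_0}(U,\overline U)$
shows that a kernel element has vanishing low coefficients. It then lies in
the kernel for $\varepsilon=0$, and so it is zero. By the analytic Fredholm
theorem, all $\varepsilon$ outside a discrete set give invertibility. Fix a
real one.

\emph{Step 2: reduction to a matrix.}
Let $\nu$ run over the pairs $(j,\xi_0)$ with $j\in\{0,b\}$ and $\xi_0$ low,
and over one more index $*$. On $H^1_\alpha$ define
\[
\gamma_{(j,\xi_0)}(U)=U^j(\xi_0+t),\qquad
\gamma_*(U)=\sum_{|\xi_0|\ge\Xi}e^{i\beta(\xi_0+t)h}\,U^0(\xi_0+t).
\]
Put $-(j,\xi_0)=(j,-\xi_0)$ and $-*=*$. Let $\gamma'_\nu$ denote the
functional $\gamma_{-\nu}$ on $H^1_{-\alpha}$. For real $t$,
\[
a_\alpha=\tilde a_\alpha-\sum_\nu\mathsf D_{\nu\nu}\,
\gamma_\nu\otimes\gamma'_\nu,\qquad
\ell_\alpha=\sum_\nu\mathsf s_\nu\gamma'_\nu ,
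\]
where the diagonal matrix $\mathsf D$ and the vector $\mathsf s$ are bounded
functions of $t$.

For any small bounded bilinear form $\tau$ on $Y$, not necessarily symmetric,
define $\psi^\tau_\nu(\alpha)\in H^1_\alpha$ and a matrix
$\mathsf M^\tau(\alpha)$ by
\[
(\tilde a_\alpha-\tau)(\psi_\nu^\tau,\cdot)=\gamma'_\nu,\qquad
\mathsf M^\tau_{\mu\nu}=\gamma_\mu(\psi^\tau_\nu).
\]
Both are bounded and holomorphic for $(t,\tau)$ near $(0,0)$. The solutions
of (\ref{tauprob}) are exactly the functions
\begin{equation}\label{matrix}
U=\sum_\nu\mathsf c_\nu\psi^\tau_\nu\quad\mbox{with}\quad
(I-\mathsf D\mathsf M^\tau)\mathsf c=\mathsf s ,
\end{equation}
and for these $\mathsf c=\mathsf s+\mathsf D\gamma(U)$. The same is true when
$\mathsf s$ is replaced by an arbitrary vector. Hence, for small real
$t\ne0$, Lemma~\ref{state}(a),(c) gives
\begin{equation}\label{Mbound}
\|(I-\mathsf D\mathsf M^0)^{-1}\|\le C|t|^{-N},\qquad
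|(I-\mathsf D\mathsf M^0)^{-1}\mathsf s|\le C(1+\|F(\rho,\alpha)\|).
\end{equation}

Let $\Theta(\tau)$ be the list, over all $\alpha_0\in\Ex/\ZZ$, of the Taylor
polynomials in $t$ of degree $N-1$ of $\mathsf M^\tau-\mathsf M^0$. Let
$\check{\mathsf M}^\tau$ be $\mathsf M^\tau$ minus the corresponding
polynomial. Cauchy's estimates give
\[
\|\check{\mathsf M}^\tau-\mathsf M^0\|\le C\|\tau\|\,|t|^N .
\]
Define $\check U^\tau_\alpha$ by (\ref{matrix}) with $\check{\mathsf M}^\tau$
in place of $\mathsf M^\tau$. By (\ref{Mbound}) and a Neumann series, it is
well defined and satisfies (b), with $\delta$ independent of $t$. If
$\Theta(\tau)=0$, it is the unique solution of (\ref{tauprob}). If
$D\Theta(0)\tau=0$, then $\check{\mathsf M}$ and $\mathsf M$ have the same
derivative in the direction $\tau$, so the equation in (d) holds.

\emph{Step 3: independent constraints.}
Let $\mathcal V$ be spanned by the Floquet solutions
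$\partial_t^k\psi^0_\nu(\alpha_0+t)|_{t=0}$, for all $\alpha_0$, all $\nu$ and
$0\le k<N$. Here the functions are differentiated on $\Sigma$, including
their factor $e^{i\alpha x}$.

Their traces on $\partial B$ are linearly independent. Indeed, a combination
with zero trace vanishes in $B$, and hence in $\Sigma$. Each spanning function
is $(ix)^k\psi^0_\nu(\alpha_0)$ plus terms with lower powers of $x$. Translate
by $2\pi j$, $j\in\ZZ$, and use the independence of the sequences
$j^ke^{2\pi i\alpha_0j}$. For each $\alpha_0$, the terms with the largest $k$
then give a relation among the $\psi^0_\nu(\alpha_0)$. This relation is
trivial, because the $\gamma'_\nu$ are independent.

Now $D\Theta(0)\tau$ consists of the Taylor polynomials of
$\tau(\psi^0_\nu(\alpha),\psi^0_{-\mu}(-\alpha))$. It therefore vanishes if
$\tau$ vanishes on $\mathcal V\times\mathcal V$. By the independence just
proved, $D\Theta(0)$ maps the bilinear forms of finite rank onto the space of
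all lists of matrix polynomials of degree less than $N$.

Finally, let $\tau^{\sf T}$ be the transpose of $\tau$, and let
$\bar\tau(f,f')=\overline{\tau(\bar f,\bar f')}$. The coefficients of
$\tilde a$ are real, and its boundary factors are even in $\xi$. So for real
$t$,
\[
\mathsf M^\tau_{\mu\nu}(\alpha)
=\mathsf M^{\tau^{\sf T}}_{-\nu,-\mu}(-\alpha)
=\overline{\mathsf M^{\bar\tau}_{-\mu,-\nu}(-\alpha)} .
\]
Thus $\Theta$ and $D\Theta(0)$ intertwine transposition and conjugation with
two commuting real-linear involutions of the space of lists. Let $\mathcal L$
be the common fixed space of these involutions. Then $\Theta$ maps the
$\delta$-ball of $X_\RR$ into $\mathcal L$. Also
$D\Theta(0):X_\RR\to\mathcal L$ is onto: take a preimage of finite rank and
average it over transposition and conjugation. The coordinates
$\Psi_1,\dots,\Psi_n$ of $\Theta$ in a real basis of $\mathcal L$ have all the
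stated properties.
\end{proof}

\subsection{Adjoint-state derivatives}

Assume now that $\rho$ has finite cost. Let $\Psi_0(\tau)$ be the cost
computed with $\check U^\tau_\alpha$ in place of $U_\alpha$, minus the cost of
$\rho$.

\begin{lemma}\label{adjoint}
$\Psi_0$ is $C^2$ near $0\in X_\FF$, and $D\Psi_0(0)$ does not vanish
identically on $\mathcal T$.
\end{lemma}

\begin{proof}
\emph{Step 1: smoothness.}
Fix $\alpha$. Let
$z^\tau=e^{-i\alpha x}\check U^\tau_\alpha|_{\Gamma_b}-q_\alpha$ and
$w=1+\|q_\alpha\|+\|z^0\|$. By Lemma~\ref{freeze}(b) and Cauchy's estimates,
on a ball independent of $\alpha$ the first two derivatives of $z^\tau$ are
bounded by $Cw$, and $\|z^\tau-z^0\|\le w/2$. By (\ref{hyp}), the first two
derivatives of $\varphi(\|z^\tau\|^2)$ are bounded by
$Cw^2\varphi'(\|z^\tau\|^2)$.

If $\|z^0\|<3w/4$, this is at most $C(1+\|q_\alpha\|^2)$. Otherwise
$\|z^\tau\|\ge\|z^0\|/4$, and it is at most $C\varphi(\|z^0\|^2)$, because
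$\varphi'$ is nonincreasing and $t\varphi'(t)\le\varphi(t)$. Both bounds are
integrable against $m$, so $\Psi_0$ is $C^2$ by dominated convergence. For
$J_*$, the function $F$ is bounded and $C(1+\|q_\alpha\|)$ is an integrable
majorant.

\emph{Step 2: the adjoint state.}
Let $\kappa(\alpha)=m(\alpha)\varphi'(\|z^0\|^2)$, extended with period one.
For $J_*$ let $\kappa=1$. Then $\kappa\ge0$ is bounded, and it is positive on
a set of positive measure. Put
\[
r(\xi)=\kappa(\xi)\bigl(U^b_\xi(\xi)-\hat q(\xi)\bigr),
\]
and define $W_{-\alpha}\in H^1_{-\alpha}$ by
\[
a_\alpha(V,W_{-\alpha})=2\pi\sum_{\xi\in\alpha+\ZZ}\overline{r(\xi)}\,V^b(\xi)
\quad\mbox{for all }V\in H^1_\alpha .
\]
Equivalently, $W_\alpha$ solves (\ref{helm}) in $\Sigma$ with
\begin{equation}\label{Wbc}
\mathcal B^0_\xi W_\alpha=0,\qquad
\mathcal B^b_\xi W_\alpha=\overline{r(-\xi)},\qquad\xi\in\alpha+\ZZ .
\end{equation}
Lemma~\ref{state}(a) and (\ref{qsize}) give
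$\|W_\alpha\|_{H^1}\le Cd(\alpha)^{-2N}$. By Lemma~\ref{freeze}(d),
\begin{equation}\label{gradient}
D\Psi_0(0)\tau=\re\int_{-1/2}^{1/2}\tau(U_\alpha,W_{-\alpha})\,d\alpha,
\qquad\tau\in\mathcal T .
\end{equation}
Suppose that this vanishes for all $\tau\in\mathcal T$. We shall show that
$\kappa=0$ almost everywhere, which is a contradiction.

\emph{Step 3: separating the quasi-momenta.}
Let $\mathcal H$ be the Hilbert space of solutions of (\ref{helm}) in $\Sigma$
with $\int_\Sigma e^{-|x|}|U|^2<\infty$. Point evaluations and the shift
$TU(x,y)=U(x+2\pi,y)$ are continuous on it. By Lemma~\ref{state}(a), on each
side of each $\alpha_0\in\Ex$ the function $U_\alpha$ has a Laurent expansion
in $z=|\alpha-\alpha_0|^{1/2}$, with values in $\mathcal H$. Its coefficients
are Floquet solutions. Enlarge $\mathcal V$ by the finitely many coefficients
of order less than $4N$.

Let $\mathcal H^*_\CC$ be the dual of $\mathcal H$. For real $\rho$, let
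$\mathcal H^*_\RR$ consist of the functionals that are real on real solutions.
Let $\mathcal V^\perp$ be the annihilator of $\mathcal V$ in
$\mathcal H^*_\FF$. Then $|e(U_\alpha)|\le C\|e\|\,d(\alpha)^{2N}$ for
$e\in\mathcal V^\perp$. Consequently
\[
\mathcal I(e,e')=\re\int_{-1/2}^{1/2}
\bigl[e(U_\alpha)e'(W_{-\alpha})+e(W_\alpha)e'(U_{-\alpha})\bigr]\,d\alpha
\]
is continuous on $\mathcal V^\perp\times\mathcal V^\perp$.

If $e,e'\in\mathcal V^\perp$ are $\FF$-linear combinations of evaluations at
points of $B$, then $e\odot e'\in\mathcal T$, and (\ref{gradient}) gives
$\mathcal I(e,e')=0$. By (UC), such combinations are dense in
$\mathcal H^*_\FF$. A dense subspace meets a closed subspace of finite
codimension in a dense subset of the latter. Hence $\mathcal I\equiv0$.

For large $N'$ the operator
$\Lambda=\prod_{\alpha_0\in\Ex/\ZZ}(T+T^{-1}-2\cos2\pi\alpha_0)^{N'}$
annihilates $\mathcal V$. It acts on $H^1_{\pm\alpha}$ as multiplication by a
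real number $\Lambda_\alpha=\Lambda_{-\alpha}$, which is nonzero for
$\alpha\notin\Ex$. Take $e(U)=(T^k\Lambda U)(p)$ and $e'(U)=(\Lambda U)(p')$,
with $p,p'\in\Sigma$ and $k\in\ZZ$. We find
\[
\re\int_{-1/2}^{1/2}e^{2\pi ik\alpha}\Lambda_\alpha^2\,
\Upsilon_\alpha(p,p')\,d\alpha=0,\qquad
\Upsilon_\alpha:=U_\alpha\otimes W_{-\alpha}+W_\alpha\otimes U_{-\alpha}.
\]
Let $p,p'$ range over a countable dense set. Uniqueness of Fourier
coefficients gives, for almost every $\alpha$,
\begin{equation}\label{tensor}
\Upsilon_\alpha+\overline{\Upsilon_{-\alpha}}=0
\quad\mbox{on }\Sigma\times\Sigma .
\end{equation}

\emph{Step 4: the case $\FF=\CC$.}
Here we may also replace $e$ by $ie$, which gives $\Upsilon_\alpha=0$. Apply
$\mathcal B^0_\xi$ in the first variable. By (\ref{bc}) and (\ref{Wbc}),
$g(\xi)W_{-\alpha}=0$. Hence $r=0$ almost everywhere, and
Lemma~\ref{state}(b) gives $\kappa=0$ almost everywhere.

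\emph{Step 5: the case $\FF=\RR$.}
Now conjugates of solutions are solutions. For a solution
$V\in H^1_{-\alpha}$,
\begin{equation}\label{conj}
\overline{\mathcal B^j_\xi\overline V}
=\mathcal B^j_{-\xi}V+2i\re\beta(\xi)\,V^j(-\xi).
\end{equation}
Apply $\mathcal B^0_\xi$ with $|\xi|>\omega$ to the first variable in
(\ref{tensor}). For such $\xi$ we have $\re\beta(\xi)=0$, and $g(\xi)$ is
purely imaginary and nonzero. We obtain $W_{-\alpha}=\overline{W_\alpha}$.
With $R_\alpha=U_\alpha+\overline{U_{-\alpha}}$, identity (\ref{tensor})
becomes
\begin{equation}\label{tensor2}
R_\alpha\otimes W_{-\alpha}+W_\alpha\otimes R_{-\alpha}=0 .
\end{equation}

Suppose first that $\alpha+\ZZ$ contains some $\xi$ with $|\xi|<\omega$. By
(\ref{bc}) and (\ref{conj}),
\[
\overline{\mathcal B^0_\xi R_\alpha}=\frac{2i}\pi
\Bigl(\pi\beta(\xi)U^0_{-\xi}(-\xi)-e^{i\beta(\xi)h}+e^{-i\beta(\xi)h}\Bigr).
\]
By Lemma~\ref{state}(b), this is nonzero for almost every such $\alpha$.
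Applying $\mathcal B^0_\xi$ to the first variable in (\ref{tensor2}) gives
$W_{-\alpha}=0$. As in Step~4, $\kappa(\alpha)=0$.

Suppose instead that $|\xi|>\omega$ for all $\xi\in\alpha+\ZZ$. Then
(\ref{bc}) and (\ref{conj}) show that every $\mathcal B^j_\xi R_\alpha$
vanishes, so $R_\alpha=0$. Also $\hat q(\xi)=\hat q(-\xi)$ is purely
imaginary. Therefore
\[
\overline{r(-\xi)}=-\kappa(-\alpha)\bigl(U^b_\xi(\xi)-\hat q(\xi)\bigr).
\]
On the other hand, applying $\mathcal B^b_\xi$ to
$W_\alpha=\overline{W_{-\alpha}}$ gives $\overline{r(-\xi)}=r(\xi)$. By
Lemma~\ref{state}(b), $\kappa(\alpha)+\kappa(-\alpha)=0$ for almost every such
$\alpha$. Since $\kappa\ge0$, again $\kappa(\alpha)=0$.
\end{proof}

\medskip
{\em Proof of Theorem~{\rm\ref{main}(ii)} and {\rm(iii)}.}
Let $\rho$ have finite cost and violate the conclusion. In case (ii), $\rho$
is not real, because interior points of $K$ have positive imaginary part; so
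$\FF=\CC$. In case (iii), $\FF=\RR$. In either case there are a small disc $B$
and a compact set $E\subset B$ of positive measure on which $\rho$ stays a
positive distance from the boundary of $K$ in $\FF$. Thus
$\rho+\omega^{-2}v\in\mathcal A$ for all small $v\in Z$.

By Lemmas~\ref{freeze} and~\ref{adjoint}, the functions
$\Psi_0,\dots,\Psi_n$ have independent differentials at $0$.
Proposition~\ref{descent} gives arbitrarily small $v\in Z$ with
$\Psi_0(\tau(v))<0$ and $\Psi_i(\tau(v))=0$ for $i\ge1$. By (\ref{tauprob})
and Lemma~\ref{freeze}(c), the cost of $\rho+\omega^{-2}v$ equals the cost of
$\rho$ plus $\Psi_0(\tau(v))$. Hence $\rho$ is not a local minimizer.
\hfill$\Box$

\section{Conclusions}

Optimal periodic focusing structures exist without absorption, and in the
lossless case any optimum of finite cost is made of two materials. A
restriction to two materials was suggested in \cite{DS} as a way to simplify
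fabrication. Corollary~\ref{cor} shows that this restriction by itself loses
no performance.

Two kinds of question remain. The first concerns the cost. For lossless media
we need a weight at the Wood anomalies, and we have not treated the unweighted
functional (\ref{Jstar}) there. For the least-squares cost and a real interval
$K$ that does not contain $1$, we have not shown that the infimum is always
finite.

The second concerns the designs. The optimal set is only shown to be
measurable, and one would like a regularity theory for its boundary of the
kind obtained in \cite{FMP} for monotone problems. For an absorbing rectangle,
the theorem does not decide whether values in the interior of an edge can
occur. The proof of Lemma~\ref{index} also uses that all the fields solve one
scalar equation, with the design in its lowest-order term. Broadband costs and
the other polarization would require different arguments.

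\end{document}
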